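\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
{\theorembodyfont{\rmfamily}
\newtheorem{defin}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
}
\newenvironment{proof}{\textit{Proof.}}{\hfill$\square$}

\begin{document}

\title{Balanced extensions of anonymous values to games with a priori unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) characterize an extension of the equal surplus division value to games with a priori unions by the quotient game property and balanced contributions in the unions. We show that a value for TU-games has an extension with these two properties if and only if it is anonymous. The extension is unique, and we give its formula. We then determine when it can be obtained by Owen's two-step procedure, with any rule allowed in the second step. Among the anonymous and efficient values that are defined for all finite player sets and are continuous on two-player games, this happens exactly for the Shapley value and the equal division value. If balanced contributions is required only in unions of two players, the values of this class that remain are the discounted Shapley values, with an arbitrary real discount factor. None of these results assumes linearity.
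\end{abstract}

\section{Introduction}

When the players of a cooperative game are grouped in a priori unions, a rule for dividing the joint worth has to say how much each union receives and how this amount is shared by its members. Owen (1977) settled both questions by applying the Shapley value (Shapley, 1953) twice, first among the unions and then in a reduced game inside each union. V\'azquez-Brage et al. (1997) proved that the resulting Owen value is the only extension of the Shapley value that has two properties. The quotient game property asks that a union receive what it would receive as a single player. Balanced contributions in the unions asks that two members of a union affect each other equally when they leave it to stand alone.

The same properties were later used for other values, one value or family at a time. Alonso-Meijide and Fiestras-Janeiro (2002) treated the Banzhaf value, and Carreras and Puente (2012) extended their construction to the binomial semivalues. Gon\c{c}alves-Dosantos and Alonso-Meijide (2024), continuing the work of Alonso-Meijide et al. (2020), treated the equal division value and the equal surplus division value (Driessen and Funaki, 1991). For equal division, the two properties lead to the same rule as Owen's procedure. For equal surplus division they lead to a different rule, $ESD5^U$, whose characterization is the final theorem of that paper. Two questions are left by these results: which values have an extension with both properties, and for which of them does Owen's procedure produce it?

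Our first aim is to extend the characterization of $ESD5^U$ to its largest possible scope. Theorem \ref{thext} shows that the extension exists exactly for the anonymous values, that it is unique, and that it is given by one formula. For equal surplus division the formula also corrects the weights printed for unions of five or more players. The proof is short and rests on Myerson's (1980) balanced contributions. Passing from balanced contributions inside a union to the Shapley value of an auxiliary game is a known device; see Lorenzo-Freire (2016, 2019) for related analyses. The auxiliary game that we use, in which the other members of the union become singletons, goes back to the study of the Owen value by Hart and Kurz (1983).

Most of the work goes into the second question. Suppose that the value used among the unions is anonymous, efficient and continuous on two-player games, and allow any efficient value inside the unions. Theorem \ref{thpair} shows that balanced contributions in unions of two players already forces the first value to be a discounted Shapley value (Joosten, 1996; van den Brink and Funaki, 2015). Theorem \ref{thmain} shows that unions of three players leave only the Shapley value and equal division. Thus no change of the second step turns Owen's procedure into $ESD5^U$, and the same failure occurs for all but two values of the class. To our knowledge, this classification is new.

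Finally, we characterize the Owen value and the equal division value with a priori unions jointly, by five independent properties that do not prescribe the underlying value for TU-games. Other recent axiomatizations of the Owen value can be found in He et al. (2025). Funaki et al. (2025) also extend arbitrary values, but with the different purpose of restoring efficiency. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{TU-games and values}

A TU-game $(N,v)$ consists of a finite nonempty set $N\subset\mathbb{N}$ of $n$ players and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We write $(S,v)$ for its restriction to $S\subseteq N$, and we omit braces in expressions such as $v(i)$ and $N\setminus i$. A value $f$ assigns a vector $f(N,v)\in\mathbb{R}^N$ to every TU-game, with any player set. It is
\begin{itemize}
\item \emph{efficient} if $\sum_{i\in N}f_i(N,v)=v(N)$ for every game;
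\item \emph{anonymous} if $f_{\pi(i)}(N',\pi v)=f_i(N,v)$ for every game, every $i\in N$ and every bijection $\pi:N\to N'$, where $(\pi v)(\pi(S))=v(S)$;
\item \emph{continuous on two-player games} if $f(\{1,2\},v)$ is a continuous function of $(v(1),v(2),v(\{1,2\}))\in\mathbb{R}^3$.
\end{itemize}

The equal division value, the equal surplus division value and the Shapley value are
\[
ED_i(N,v)=\frac{v(N)}{n},\qquad ESD_i(N,v)=v(i)+\frac{v(N)-\sum_{j\in N}v(j)}{n},
\]
\[
Sh_i(N,v)=\sum_{S\subseteq N\setminus i}\frac{s!\,(n-s-1)!}{n!}\,\bigl(v(S\cup i)-v(S)\bigr),
\]
where $s=|S|$. All three have the properties above. Myerson (1980) proved that, for distinct $i,j\in N$,
\begin{equation}
Sh_i(N,v)-Sh_j(N,v)=Sh_i(N\setminus j,v)-Sh_j(N\setminus i,v).
\label{bc}
\end{equation}

For $\delta\in\mathbb{R}$, the \emph{discounted Shapley value} $Sh^\delta(N,v)$ is the Shapley value of the game $S\mapsto\delta^{\,n-s}v(S)$, with $0^0=1$. It is usually considered for $\delta\in[0,1]$. It is anonymous and efficient, with $Sh^1=Sh$ and $Sh^0=ED$. The restriction of the discounted game to $N\setminus j$ is $\delta$ times the discounted game of $(N\setminus j,v)$. Hence (\ref{bc}) gives
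\begin{equation}
Sh^\delta_i(N,v)-Sh^\delta_j(N,v)=\delta\bigl(Sh^\delta_i(N\setminus j,v)-Sh^\delta_j(N\setminus i,v)\bigr).
\label{dbc}
\end{equation}

\subsection{Games with a priori unions}

A game with a priori unions $(N,v,P)$ is a TU-game together with a partition $P=\{P_1,\dots,P_m\}$ of $N$. We put $M=\{1,\dots,m\}$ and $p_k=|P_k|$. The partitions of $N$ and $M$ into singletons are denoted by $P^n$ and $P^m$. A value $g$ for these games assigns a vector $g(N,v,P)\in\mathbb{R}^N$ to each of them. It is a \emph{coalitional $f$-value} if $g(N,v,P^n)=f(N,v)$ for every TU-game.

The quotient game $(M,v/P)$ is given by $(v/P)(H)=v(\bigcup_{l\in H}P_l)$. More generally, let $Q$ be a nonempty family of pairwise disjoint nonempty coalitions, which need not cover $N$. Then $v/Q$ denotes the game whose players are the members of $Q$ and in which a subfamily has the worth of its union. If $f$ is anonymous, the payoff of $C\in Q$ in this game does not depend on how the members of $Q$ are numbered. We denote it by $f_C(v/Q)$.

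The two properties mentioned in the Introduction are the following.

\bigskip\noindent\textbf{Quotient Game Property (QGP).} For every $(N,v,P)$, every numbering of the unions and every $k\in M$,
\[
\sum_{i\in P_k}g_i(N,v,P)=g_k(M,v/P,P^m).
\]

\noindent\textbf{Balanced Contributions in the Unions (BCU).} For every $(N,v,P)$, every $k\in M$ and all distinct $i,j\in P_k$,
\[
g_i(N,v,P)-g_i(N,v,P_{-j})=g_j(N,v,P)-g_j(N,v,P_{-i}),
\]
where $P_{-l}$ is obtained from $P$ by splitting $P_k$ into $P_k\setminus l$ and $\{l\}$.

\bigskip

We write BCU$_q$ for the weaker property in which this equality is required only when $p_k\leq q$.

\subsection{Coalitional values in two steps}
\label{twostep}

Let $f$ be anonymous. Owen's \emph{reduced game} $(P_k,w^f_k)$ gives each coalition $S\subseteq P_k$ the payoff that it obtains when it replaces the union and the players of $P_k\setminus S$ leave the game. That is, $w_k^f(\emptyset)=0$ and
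\[
w^f_k(S)=f_S\bigl(v/((P\setminus\{P_k\})\cup\{S\})\bigr)\qquad\text{for }\emptyset\neq S\subseteq P_k.
\]
Given a second value $h$, the \emph{two-step value} $O^{f,h}$ is defined by
\[
O^{f,h}_i(N,v,P)=h_i(P_k,w^f_k)\qquad\text{for } i\in P_k.
\]
Owen's procedure is the case $h=f$. Different values in the two steps are used, for instance, by Alonso-Meijide and Fiestras-Janeiro (2002) and by Calvo and Guti\'errez (2013).

If $h$ is efficient, the members of $P_k$ receive $w^f_k(P_k)=f_{P_k}(v/P)$ in total. Then $O^{f,h}$ is a coalitional $f$-value and satisfies QGP. If $f$ is efficient, the reduced game for $P=\{N\}$ is $v$ itself, so
\begin{equation}
O^{f,h}(N,v,\{N\})=h(N,v).
\label{oneunion}
\end{equation}

The Owen value is $Ow=O^{Sh,Sh}$, and it satisfies BCU (V\'azquez-Brage et al., 1997). The equal division value with a priori unions, $ED^U_i(N,v,P)=v(N)/(mp_k)$ for $i\in P_k$, equals $O^{ED,ED}$ and also satisfies BCU (Gon\c{c}alves-Dosantos and Alonso-Meijide, 2024, Theorems 3.2 and 3.3). In the latter paper, $O^{ESD,ESD}$ is called $ESD4^U$.

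\section{The balanced extension of an anonymous value}

\subsection{Definition and characterization}

In BCU, a player who leaves a union stays in the game. We therefore replace the reduced game by a game with the same feature. For $\emptyset\neq S\subseteq P_k$, let $P[S]$ be the partition obtained from $P$ by splitting $P_k$ into $S$ and the singletons of $P_k\setminus S$.

\begin{defin}
Let $f$ be an anonymous value. The \emph{split game} $(P_k,z^f_k)$ of a union $P_k$ in $(N,v,P)$ is given by $z^f_k(\emptyset)=0$ and $z^f_k(S)=f_S(v/P[S])$ for $S\neq\emptyset$. The \emph{balanced extension} of $f$ is defined by
\[
f^U_i(N,v,P)=Sh_i(P_k,z^f_k)\qquad\text{for } i\in P_k.
\]
\end{defin}

\begin{theo}
\label{thext}
Let $f$ be a value for TU-games.
\begin{enumerate}
\item[(i)] If $f$ is not anonymous, no coalitional $f$-value satisfies QGP.
\item[(ii)] If $f$ is anonymous, $f^U$ is the unique coalitional $f$-value satisfying QGP and BCU. Moreover, any coalitional $f$-value satisfying QGP and BCU$_q$ agrees with $f^U$ on the members of every union with at most $q$ players.
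\end{enumerate}
\end{theo}

By uniqueness, the balanced extension of $Sh$ is $Ow$, and that of $ED$ is the value already denoted by $ED^U$. The theorem also applies to nonlinear values such as the prenucleolus. Since $f^U$ depends linearly on $f$, the balanced extension of $\alpha Sh+\beta ED+\gamma ESD$ is $\alpha Ow+\beta ED^U+\gamma ESD^U$.

\subsection{The case of equal surplus division}

Taking $f=ESD$ gives Theorem 5.7 of Gon\c{c}alves-Dosantos and Alonso-Meijide (2024), with the weights in closed form.

\begin{coro}
\label{coresd}
The unique coalitional equal surplus division value satisfying QGP and BCU is given, for $i\in P_k$, by
\begin{align*}
ESD^U_i(N,v,P)={}&\frac{v(P_k)}{p_k}+\frac{v(N)-\sum_{l\in M}v(P_l)}{mp_k}\\
&+\sum_{\substack{T\subsetneq P_k\\ i\in T}}\frac{c_t}{t}\,v(T)-\sum_{\substack{\emptyset\neq T\subsetneq P_k\\ i\notin T}}\frac{c_t}{p_k-t}\,v(T),
\end{align*}
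where $t=|T|$ and
\[
c_1=\frac{1}{p_k}\Bigl(1+\sum_{j=1}^{p_k-2}\frac{1}{m+j}\Bigr),\qquad
c_t=\frac{m+p_k-t-1}{m+p_k-t}\binom{p_k}{t}^{-1}\quad(2\leq t<p_k).
\]
\end{coro}

\begin{remark}
For $p_k\leq4$ these are the weights of $ESD5^U$ in Definition 5.5 of the arXiv version of that paper. For larger unions they agree with it once the sum in the last weight of that definition is replaced by a product. The change is necessary. Take $N=\{1,\dots,5\}$, $P=\{N\}$, $v(\{1,2\})=1$ and $v(S)=0$ otherwise. The printed weights define a value $g$ with
\[
g_1(N,v,P)-g_3(N,v,P)=\frac{11}{48},\qquad g_1(N,v,P_{-3})-g_3(N,v,P_{-1})=\frac1{16},
\]
which violates BCU. With the weights above, both differences are $1/16$.
\end{remark}

\section{Two-step values with balanced contributions}

We now ask whether the balanced extension can be computed from Owen's reduced game. By Theorem \ref{thext} and Subsection \ref{twostep}, when $h$ is efficient the equality $O^{f,h}=f^U$ holds exactly when $O^{f,h}$ satisfies BCU. We impose BCU first on the smallest unions.

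\subsection{Unions of two players}

\begin{theo}
\label{thpair}
Let $f$ be anonymous, efficient and continuous on two-player games, and let $h$ be efficient. Then $O^{f,h}$ satisfies BCU$_2$ if and only if there is $\delta\in\mathbb{R}$ such that $f=Sh^\delta$ on all games and $h=Sh^\delta$ on two-player games.
\end{theo}

Both the linearity of $f$ and the existence of a discount factor are conclusions here. The proof shows that BCU$_2$ makes the payoff difference of two players a fixed continuous function of three numbers: the payoff of each of them when the other is absent, and their payoff when they merge. Games with many identical players then show that this function has the form in (\ref{dbc}).

\subsection{Larger unions}

Unions of three players rule out all discount factors but two.

\begin{theo}
\label{thmain}
Let $f$ be anonymous, efficient and continuous on two-player games.
\begin{enumerate}
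\item[(i)] If $h$ is efficient and $O^{f,h}$ satisfies BCU$_3$, then $f=Sh$ or $f=ED$.
\item[(ii)] For any value $h$, the equality $O^{f,h}=f^U$ holds if and only if $f=h=Sh$ or $f=h=ED$.
\end{enumerate}
\end{theo}

In particular, whatever rule is used in the second step, $O^{f,h}$ differs from $f^U$ when $f$ is the equal surplus division value, the prenucleolus, or $\alpha Sh+(1-\alpha)ED$ with $0<\alpha<1$. By Theorem \ref{thpair}, BCU$_3$ cannot be weakened to BCU$_2$ in (i). The efficiency and the continuity of $f$ cannot be dropped either.

\begin{remark}
\label{remsharp}
For the Banzhaf value $Bz$, which is not efficient, $O^{Bz,Sh}$ is the symmetric coalitional Banzhaf value. It satisfies QGP and BCU (Alonso-Meijide and Fiestras-Janeiro, 2002).

For continuity, use a Hamel basis to choose a $\mathbb{Q}$-linear map $A:\mathbb{R}\to\mathbb{R}$ with $A\circ A=A$ that is neither zero nor the identity. Put $B=\mathrm{id}-A$ and
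\[
\varphi(N,v)=Sh(N,A\circ v)+ED(N,B\circ v).
\]
This value is anonymous and efficient. On two-player games $\varphi_1-\varphi_2=A(v(1)-v(2))$, so it is neither $Sh$ nor $ED$. The coefficients of $Sh$ and $ED$ are rational. Therefore $A\circ w_k^\varphi$ is the reduced game of $A\circ v$ under $Sh$, and $B\circ w_k^\varphi$ is the reduced game of $B\circ v$ under $ED$. It follows that
\[
O^{\varphi,\varphi}(N,v,P)=Ow(N,A\circ v,P)+ED^U(N,B\circ v,P),
\]
and this value satisfies BCU.
\end{remark}

\section{A joint characterization of the Owen value and the equal division value with a priori unions}

Theorem \ref{thmain} can be expressed through properties of $g$ alone. For a union $K\in P$ and $\emptyset\neq S\subseteq K$, let
\[
\omega^g_K(N,v,P)(S)=\sum_{i\in S}g_i\bigl((N\setminus K)\cup S,\,v,\,(P\setminus\{K\})\cup\{S\}\bigr)
\]
be the amount that $S$ receives when the rest of its union leaves the game.

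\bigskip\noindent\textbf{Efficiency (EFF).} For every $(N,v,P)$, $\sum_{i\in N}g_i(N,v,P)=v(N)$.

\bigskip\noindent\textbf{Two-Player Continuity (TPC).} The vector $g(\{1,2\},v,\{\{1\},\{2\}\})$ depends continuously on $v$.

\bigskip\noindent\textbf{Reduced Game Dependence (RGD).} If $K$ is a union in both $(N,v,P)$ and $(N',v',P')$, and $\omega^g_K(N,v,P)=\omega^g_K(N',v',P')$, then $g_i(N,v,P)=g_i(N',v',P')$ for all $i\in K$.

\bigskip

RGD says that the division inside a union depends only on what each part of the union could obtain without the rest. It does not say how this information is to be used.

\begin{theo}
\label{thjoint}
A value for games with a priori unions satisfies EFF, TPC, QGP, BCU and RGD if and only if it is $Ow$ or $ED^U$. The five properties are independent.
\end{theo}

Table \ref{tab} collects the values that prove independence. In it, $ED$ stands for the value that ignores the unions and gives $v(N)/n$ to every player.

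\begin{table}[h!]
\begin{center}
\begin{tabular}{c|ccccc}
 & EFF & TPC & QGP & BCU & RGD\\ \hline
$Ow$, $ED^U$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
$O^{Bz,Sh}$ & $-$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
$O^{\varphi,\varphi}$ & $\checkmark$ & $-$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
$ED$ & $\checkmark$ & $\checkmark$ & $-$ & $\checkmark$ & $\checkmark$\\
$ESD4^U$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $-$ & $\checkmark$\\
$ESD^U$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $-$
\end{tabular}
\end{center}
\caption{Independence of the properties in Theorem \ref{thjoint}}
\label{tab}
\end{table}

\section*{Appendix}

\noindent Proof of Theorem \ref{thext}.

\bigskip

\begin{proof}
(i) Let $g$ be a coalitional $f$-value satisfying QGP. Given a bijection $\pi:N\to\{1,\dots,n\}$, number the unions of $P^n$ so that $\{i\}$ has index $\pi(i)$. The quotient game is $\pi v$, so QGP gives
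\[
f_i(N,v)=f_{\pi(i)}(\{1,\dots,n\},\pi v).
\]
For a bijection $\sigma:N\to N'$, choose a bijection $\pi':N'\to\{1,\dots,n\}$. Apply the last equality to $(N,v)$ with $\pi'\circ\sigma$, and to $(N',\sigma v)$ with $\pi'$. This yields $f_i(N,v)=f_{\sigma(i)}(N',\sigma v)$, so $f$ is anonymous.

(ii) If $P=P^n$, the split game of $\{i\}$ has one player and worth $f_i(N,v)$. Hence $f^U$ is a coalitional $f$-value. By the efficiency of $Sh$,
\[
\sum_{i\in P_k}f^U_i(N,v,P)=z_k^f(P_k)=f_k(M,v/P)=f^U_k(M,v/P,P^m),
\]
which is QGP.

For BCU, take distinct $i,j\in P_k$. We have $P_{-j}=P[P_k\setminus j]$. Splitting the union $P_k\setminus j$ of $P_{-j}$ into a nonempty set $S$ and singletons produces the partition $P[S]$. So the split game of this union is the restriction of $z_k^f$ to $P_k\setminus j$, and
\[
f^U_i(N,v,P_{-j})=Sh_i(P_k\setminus j,z^f_k).
\]
The same holds with $i$ and $j$ exchanged. BCU is now (\ref{bc}) for the game $(P_k,z_k^f)$.

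Finally, let $g$ be a coalitional $f$-value satisfying QGP and BCU$_q$, and put $d=g-f^U$. We show by induction on $p_k\leq q$, for all games and partitions at once, that $d_i(N,v,P)=0$ for $i\in P_k$. By QGP,
\[
\sum_{i\in P_k}d_i(N,v,P)=0,
\]
which settles the case $p_k=1$. If $2\leq p_k\leq q$, then for distinct $i,j\in P_k$,
\[
d_i(N,v,P)-d_j(N,v,P)=d_i(N,v,P_{-j})-d_j(N,v,P_{-i})=0
\]
by BCU$_q$ and the induction hypothesis. The numbers $d_i(N,v,P)$, $i\in P_k$, are equal and add up to zero, so they vanish. Under BCU this applies to every $q$, and $g=f^U$.
\end{proof}

\bigskip

\noindent Proof of Corollary \ref{coresd}.

\bigskip

\begin{proof}
By Theorem \ref{thext}, it suffices to compute $Sh_i(K,z)$, where $K=P_k$ and $z=z_k^{ESD}$. Put
\[
p=p_k,\qquad \lambda_s=\frac{1}{m+p-s},\qquad V=v(N)-\sum_{l\neq k}v(P_l).
\]
The partition $P[S]$ has $m+p-s$ unions. So, for $S\neq\emptyset$,
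\begin{equation}
z(S)=(1-\lambda_s)v(S)+\lambda_sV-\lambda_s\sum_{j\in K\setminus S}v(j).
\label{zesd}
\end{equation}
Grouping the terms of the Shapley value by coalition size gives
\[
Sh_i(K,z)=\frac{z(K)}{p}+\frac1p\sum_{s=1}^{p-1}\Delta_s(z).
\]
Here $\Delta_s(z)$ is the average of $z$ over the coalitions of size $s$ that contain $i$, minus its average over those that do not. Explicitly,
\[
\frac{\Delta_s(z)}{p}=\binom ps^{-1}\Biggl(\sum_{|S|=s,\ i\in S}\frac{z(S)}{s}-\sum_{|S|=s,\ i\notin S}\frac{z(S)}{p-s}\Biggr).
\]
The term $z(K)/p$ gives the first two terms of the stated formula, and we are done if $p=1$.

For $p\geq2$, let $\bar v$ be the average of $v(j)$ over $j\in K\setminus i$, so that $\Delta_1(v)=v(i)-\bar v$. The two averages of $\sum_{j\in K\setminus S}v(j)$ are $(p-s)\bar v$ and $v(i)+(p-s-1)\bar v$, and their difference is $-\Delta_1(v)$. Thus (\ref{zesd}) gives
\[
\Delta_s(z)=(1-\lambda_s)\Delta_s(v)+\lambda_s\Delta_1(v).
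\]
Summing over $s$, the coefficient of $\Delta_t(v)/p$ is $1-\lambda_t$ for $2\leq t<p$, and it is $1+\sum_{s=2}^{p-1}\lambda_s$ for $t=1$. Dividing these coefficients by $\binom pt$ gives the weights $c_t$.
\end{proof}

\bigskip

\noindent Proof of Theorem \ref{thpair}.

\bigskip

\begin{proof}
Let $P_k=\{i,j\}$ and $Q=P_{-i}=P_{-j}$. Since $h$ is efficient, a player who forms a union alone receives under $O^{f,h}$ the payoff of that union in the quotient game. So the equality required by BCU for $P_k$ is
\begin{equation}
h_i(P_k,w_k^f)-h_j(P_k,w_k^f)=f_{\{i\}}(v/Q)-f_{\{j\}}(v/Q).
\label{bcu2}
\end{equation}
Here $w_k^f(i)$ is the payoff of $\{i\}$ when the player $\{j\}$ is removed from $v/Q$, and similarly for $w_k^f(j)$. If $f=Sh^\delta$, and $h=Sh^\delta$ on two-player games, then both sides of (\ref{bcu2}) equal $\delta(w_k^f(i)-w_k^f(j))$ by (\ref{dbc}). This proves sufficiency.

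Assume now that $O^{f,h}$ satisfies BCU$_2$.

\medskip

\textbf{Step 1. An identity for $f$.} Take $N=\{i,j\}$ in (\ref{bcu2}). Then $w^f_k=v$, and since $f$ and $h$ are efficient, they coincide on two-player games.

Let $D(x,y,c)$ be the difference $f_1-f_2$ in the game on $\{1,2\}$ with $v(1)=x$, $v(2)=y$ and $v(\{1,2\})=c$. The function $D$ is continuous. By anonymity,
\[
D(x,y,c)=-D(y,x,c),\qquad D(x,x,c)=0.
\]
For distinct $i,j\in N$, let $P$ be the partition whose only non-singleton union is $\{i,j\}$. Write $f_{ij}(N,v)=f_{\{i,j\}}(v/P)$ for the payoff of $i$ and $j$ when they merge into one player. For this partition, (\ref{bcu2}) becomes
\begin{equation}
f_i(N,v)-f_j(N,v)=D\bigl(f_i(N\setminus j,v),\,f_j(N\setminus i,v),\,f_{ij}(N,v)\bigr).
\label{pair}
\end{equation}

\textbf{Step 2. Games with many identical players.} Fix $a\in\mathbb{R}$. Let $K$ be a finite set of players, possibly empty, and let $u:2^K\to\mathbb{R}$ be any function. We do not require $u(\emptyset)=0$. For a set $R$ of $r\geq1$ further players, define the TU-game $G_r(K,u)$ on $K\cup R$ by giving each nonempty coalition $S$ the worth
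\[
\begin{cases}
r\,u(S\cap K)&\text{if }R\subseteq S,\\
r\,a&\text{otherwise.}
\end{cases}
\]
By anonymity, all players in $R$ receive the same payoff, which we denote by $\xi_r(K,u)$. We claim that, as $r\to\infty$,
\begin{align}
\xi_r(K,u)&\to u(K),\label{lim1}\\
f_i(G_r(K,u))&\to u(K)+D\bigl(a,u(K\setminus i),u(K)\bigr)\qquad\text{for } i\in K.\label{lim2}
\end{align}

We use induction on $|K|$, for all $u$ at once. If $K=\emptyset$, efficiency gives $\xi_r(K,u)=u(\emptyset)$. Otherwise, take $i\in K$ and $\rho\in R$, and consider the three arguments of $D$ in (\ref{pair}) for this pair.
\begin{itemize}
\item If $\rho$ is removed, every nonempty coalition has worth $ra$. Player $i$ receives $ra/(r+|K|-1)$, which tends to $a$.
\item If $i$ is removed, the game is $G_r(K\setminus i,u)$, with $u$ restricted to the subsets of $K\setminus i$. By induction, the payoff of $\rho$ tends to $u(K\setminus i)$.
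\item If $i$ and $\rho$ merge and the new player is called $\rho$, the game is $G_r(K\setminus i,u')$ with $u'(S)=u(S\cup i)$. By induction, the payoff of $\rho$ tends to $u'(K\setminus i)=u(K)$.
\end{itemize}
By (\ref{pair}) and the continuity of $D$,
\begin{equation}
f_i(G_r(K,u))-\xi_r(K,u)\to D\bigl(a,u(K\setminus i),u(K)\bigr).
\label{lim3}
\end{equation}
On the other hand, efficiency gives
\[
(r+|K|)\,\xi_r(K,u)+\sum_{i\in K}\bigl(f_i(G_r(K,u))-\xi_r(K,u)\bigr)=r\,u(K).
\]
The sum over $K$ is bounded by (\ref{lim3}). Dividing by $r+|K|$ proves (\ref{lim1}), and then (\ref{lim2}) follows from (\ref{lim3}).

\medskip

\textbf{Step 3. Two functional equations.} For $a,b\in\mathbb{R}$, define $T_{a,b}:\mathbb{R}\to\mathbb{R}$ by
\[
T_{a,b}(t)=t+D(a,b,t).
\]
Take $K=\{1,2\}$ with $u(\emptyset)=b$, $u(1)=x$, $u(2)=y$ and $u(K)=c$. Apply (\ref{pair}) to players $1$ and $2$ in $G_r(K,u)$. By (\ref{lim2}), the left side tends to $D(a,y,c)-D(a,x,c)$.

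Removing $2$, removing $1$ and merging $1$ with $2$ produce three games of the form $G_r(\{l\},\tilde u)$. In all of them $\tilde u(\emptyset)=b$, and $\tilde u(l)$ is $x$, $y$ and $c$, respectively. By (\ref{lim2}), the three arguments of $D$ tend to $T_{a,b}(x)$, $T_{a,b}(y)$ and $T_{a,b}(c)$. Hence, for all real $a,b,x,y,c$,
\[
D(a,y,c)-D(a,x,c)=D\bigl(T_{a,b}(x),T_{a,b}(y),T_{a,b}(c)\bigr).
\]
The left side does not depend on $b$, and $T_{a,a}$ is the identity. We conclude that
\begin{align}
D(x,y,c)&=D(a,y,c)-D(a,x,c),\label{coc}\\
D(x,y,c)&=D\bigl(T_{a,b}(x),T_{a,b}(y),T_{a,b}(c)\bigr).\label{inv}
\end{align}

\textbf{Step 4. $D$ does not depend on its third argument.} We first show that each $T=T_{a,b}$ is injective. If $T(c)=T(c')$, then (\ref{inv}) gives
\[
D(a,b,c)=D(T(a),T(b),T(c))=D(T(a),T(b),T(c'))=D(a,b,c'),
\]
and so $c=c'$ by the definition of $T$.

For fixed $c<c'$, the function $(a,b)\mapsto T_{a,b}(c')-T_{a,b}(c)$ is therefore continuous and nowhere zero on $\mathbb{R}^2$. It is positive when $a=b$, so it is positive everywhere. Thus every $T_{a,b}$ is strictly increasing.

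Suppose that $D(a_0,b_0,c_0)\neq D(a_0,b_0,c_0')$ for some $a_0$, $b_0$ and $c_0<c_0'$. Exchanging $a_0$ and $b_0$ if necessary, we may assume that
\[
\varepsilon=D(a_0,b_0,c_0)-D(a_0,b_0,c'_0)>0.
\]
For $l\geq0$, obtain $(a_{l+1},b_{l+1},c_{l+1},c'_{l+1})$ by applying $T_{a_l,b_l}$ to each entry of $(a_l,b_l,c_l,c'_l)$. These maps are strictly increasing, so $c_l<c'_l$ for all $l$. By (\ref{inv}), $D(a_l,b_l,c_l)-D(a_l,b_l,c'_l)=\varepsilon$ for all $l$. Consequently,
\[
c'_{l+1}-c_{l+1}=c'_l-c_l+D(a_l,b_l,c'_l)-D(a_l,b_l,c_l)=c'_l-c_l-\varepsilon.
\]
Then $c'_l-c_l=c'_0-c_0-l\varepsilon$ is negative for large $l$, a contradiction.

\medskip

\textbf{Step 5. $D$ is linear.} Put $\psi(x)=D(x,0,0)$, so that $\psi(0)=0$. Step 4 and (\ref{coc}) with $a=0$ give $D(x,y,c)=\psi(x)-\psi(y)$. In particular, $T_{a,0}$ is the translation by $\psi(a)$. Taking $b=y=0$ in (\ref{inv}), we obtain
\begin{equation}
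\psi(x+t)=\psi(x)+\psi(t)\qquad\text{for all }x\in\mathbb{R}
\label{cauchy}
\end{equation}
whenever $t\in\psi(\mathbb{R})$.

The numbers $t$ that satisfy (\ref{cauchy}) form an additive subgroup of $\mathbb{R}$. If $\psi$ is not identically zero, this subgroup contains the nondegenerate interval $\psi(\mathbb{R})$, and so it is all of $\mathbb{R}$. In either case $\psi$ is additive and continuous. Hence $\psi(x)=\delta x$ for some $\delta\in\mathbb{R}$.

Now (\ref{pair}) says that $f$ satisfies the same identity (\ref{dbc}) as $Sh^\delta$. This identity determines all payoff differences from games with fewer players, and efficiency determines the sum of the payoffs. By induction on $n$, $f=Sh^\delta$. By Step 1, $h=Sh^\delta$ on two-player games.
\end{proof}

\bigskip

\noindent Proof of Theorem \ref{thmain}.

\bigskip

\begin{proof}
(i) By Theorem \ref{thpair}, $f=Sh^\delta$ for some $\delta\in\mathbb{R}$. By Theorem \ref{thext}, $O^{f,h}$ agrees with $f^U$ on every union of three players. Let $K=\{1,2,3\}$, and consider the following two games with a priori unions.
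\begin{enumerate}
\item[(a)] $N=K$ and $P=\{K\}$, with $v(1)=1$ and all other worths zero.
\item[(b)] $N=K\cup\{4\}$ and $P=\{K,\{4\}\}$, with $v(\{1,4\})=2$ and all other worths zero.
\end{enumerate}
In (a), the reduced game of $K$ is $v$. In (b), the coalition $\{1\}$ shares the amount $2$ equally with player $4$, and every other nonempty $S\subseteq K$ plays a null game with player $4$. So in both cases the reduced game gives $1$ to $\{1\}$ and $0$ to every other coalition. Therefore $O^{f,h}_1$, and hence $f_1^U$, is the same in (a) and (b).

The split game $z$ of $K$ vanishes on $\{1,2\}$, $\{1,3\}$ and $K$ in both cases, because the corresponding quotient games are null. Its other worths follow from the definition of $Sh^\delta$:
\[
\begin{array}{c|ccc}
 & z(1) & z(2)=z(3) & z(\{2,3\})\\ \hline
\text{(a)} & \delta^2/3 & -\delta^2/6 & -\delta/2\\
\text{(b)} & \delta^2/6 & -\delta^2/6 & -2\delta/3
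\end{array}
\]
Thus
\[
f^U_1=Sh_1(K,z)=\frac{z(1)}{3}-\frac{z(2)+z(3)}{6}-\frac{z(\{2,3\})}{3}
\]
equals $(\delta^2+\delta)/6$ in (a) and $(\delta^2+2\delta)/9$ in (b). These numbers coincide only if $\delta^2=\delta$. Hence $f=Sh$ or $f=ED$.

(ii) Both $O^{Sh,Sh}$ and $O^{ED,ED}$ satisfy QGP and BCU. By Theorem \ref{thext}, they are the balanced extensions of $Sh$ and $ED$.

Conversely, suppose that $O^{f,h}=f^U$. By (\ref{oneunion}), $h(N,v)=f^U(N,v,\{N\})$. These payoffs add up to $v(N)$, by QGP and the efficiency of $f$, so $h$ is efficient. Since $f^U$ satisfies BCU, part (i) gives $f\in\{Sh,ED\}$. Then $f^U=O^{f,f}$, and using (\ref{oneunion}) once more,
\[
h(N,v)=O^{f,f}(N,v,\{N\})=f(N,v).
\]
\end{proof}

\bigskip

\noindent Proof of Theorem \ref{thjoint}.

\bigskip

\begin{proof}
If $g$ is a coalitional $f$-value satisfying QGP, then $f$ is anonymous by Theorem \ref{thext}, and
\begin{equation}
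\omega^g_{P_k}(N,v,P)(S)=w^f_k(S)\qquad\text{for }\emptyset\neq S\subseteq P_k.
\label{omega}
\end{equation}
Consequently, every $O^{f,h}$ with $f$ anonymous and $h$ efficient satisfies RGD as well as QGP. It satisfies EFF if $f$ is efficient, and TPC if $f$ is continuous on two-player games. In particular, $Ow$ and $ED^U$ have the five properties.

Conversely, let $g$ have the five properties, and define
\[
f(N,v)=g(N,v,P^n),\qquad h(N,v)=g(N,v,\{N\}).
\]
Both values are efficient, and $f$ is anonymous and continuous on two-player games. Theorem \ref{thext} gives $g=f^U$. By EFF, $\omega^g_K(K,u,\{K\})(S)=u(S)$ for every TU-game $(K,u)$ and every nonempty $S\subseteq K$. Taking $K=P_k$ and $u=w_k^f$, it follows from (\ref{omega}) and RGD that
\[
g_i(N,v,P)=g_i(P_k,w_k^f,\{P_k\})=h_i(P_k,w_k^f)\qquad\text{for } i\in P_k.
\]
Hence $O^{f,h}=g=f^U$. By Theorem \ref{thmain}, $g$ is $Ow$ or $ED^U$.

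For independence, consider the last five rows of Table \ref{tab}. The marked properties of $O^{Bz,Sh}$, $O^{\varphi,\varphi}$ and $ESD4^U$ follow from the first paragraph of this proof and Remark \ref{remsharp}. Those of $ESD^U$ follow from Theorem \ref{thext} and the efficiency and continuity of $ESD$. The value $g_i(N,v,P)=v(N)/n$ clearly satisfies EFF, TPC and BCU. It satisfies RGD because each member of a union $K$ receives $\omega^g_K(N,v,P)(K)/|K|$. None of these five values is $Ow$ or $ED^U$, so each of them violates the remaining property.
\end{proof}

\section*{References}

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688.

\noindent Alonso-Meijide JM, Fiestras-Janeiro MG (2002). Modification of the Banzhaf value for games with a coalition structure. Annals of Operations Research 109, 213-227.

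\noindent Calvo E, Guti\'errez E (2013). The Shapley-solidarity value for games with a coalition structure. International Game Theory Review 15, 1350002.

\noindent Carreras F, Puente MA (2012). Symmetric coalitional binomial semivalues. Group Decision and Negotiation 21, 637-662.

\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.

\noindent Funaki Y, Koriyama Y, Nakada S (2025). A characterization of egalitarian and proportional sharing principles: an efficient extension operator approach. arXiv:2510.24388.

\noindent Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2024). New results on egalitarian values for games with a priori unions. arXiv:2401.17338.

\noindent Hart S, Kurz M (1983). Endogenous formation of coalitions. Econometrica 51, 1047-1064.

\noindent He S, Shan E, Zhou H (2025). Highly mutually dependent unions and new axiomatizations of the Owen value. arXiv:2504.14230.

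\noindent Joosten R (1996). Dynamics, equilibria and values. PhD thesis, Maastricht University.

\noindent Lorenzo-Freire S (2016). On new characterizations of the Owen value. Operations Research Letters 44, 491-494.

\noindent Lorenzo-Freire S (2019). On the Owen value and the property of balanced contributions within unions. Journal of Optimization Theory and Applications 183, 757-762.

\noindent Myerson RB (1980). Conference structures and fair allocation rules. International Journal of Game Theory 9, 169-182.

\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.

\noindent Shapley LS (1953). A value for n-person games. In: Contributions to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.

\noindent van den Brink R, Funaki Y (2015). Implementation and axiomatization of discounted Shapley values. Social Choice and Welfare 45, 329-344.

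\noindent V\'azquez-Brage M, van den Nouweland A, Garc\'{\i}a-Jurado I (1997). Owen's coalitional value and aircraft landing fees. Mathematical Social Sciences 34, 273-286.

\end{document}
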